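# Step-size conditions for convergence of Probability Collectives to a single equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability Collectives with adaptively chosen temperatures are known to approach the set of Nash equilibria of a finite partnership game. We prove that the iterates converge to a single equilibrium, in every such game and from every initial condition, when the step sizes satisfy $1/3<\liminf t\alpha^t\le\limsup t\alpha^t<\infty$. Under the same condition the expected reward is within $o(t^{-1/3})$ of its limit, and both statements hold almost surely for sampled updates. With exact updates and one shared temperature, step sizes of order $t^{-\omega}$, $0<\omega<1$, guarantee convergence to a point in every game if and only if $\omega>1/3$. The limit need not be a local maximum of the reward.

## 1 Introduction

In distributed tasks such as sensor management [1] and target assignment [2], each agent controls one part of a joint decision. When all agents receive the same reward, the task is a partnership game. Its equilibria often form continua, for example when some actions are interchangeable. An algorithm might then approach the set of equilibria while the agents keep changing their strategies by a fixed amount. In zero-sum games this happens to fictitious play [3].

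Convergence to the set of equilibria of a partnership game is known for fictitious play [4] and for generalised weakened fictitious play [5], which includes stochastic fictitious play with vanishing smoothing. Smyrnakis and Leslie [6] used [5] to treat Probability Collectives [7] with adaptive temperatures. Their theorem is stated for the set of local maxima, but their argument gives the set of Nash equilibria.

Convergence to a point is known in other settings. Best-response dynamics reach a pure equilibrium in almost every potential game from almost every initial condition [8]. A related result holds for small fixed smoothing and two actions per player [9]. Benaïm [10] applies the Łojasiewicz inequality to autonomous dynamics with an analytic Lyapunov function, an angle condition and an interior limit point. More recently, point convergence has been proved for alternating regret matching in finite potential games [11], and for best-response dynamics on polytopes when the potential is quadratic and strongly concave in each player's action [12]. None of these results covers a vanishing temperature.

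In this paper we prove that the algorithm of [6] converges to a single Nash equilibrium in every finite partnership game, provided that $1/3<\liminf t\alpha^t\le\limsup t\alpha^t<\infty$. This includes the usual step size $1/t$. We allow sampled updates and obtain a rate for the reward. The same theorem covers stochastic fictitious play with logit responses and inverse temperatures proportional to $t^\nu$, for any $0<\nu<1$. To our knowledge only set convergence was known for either process in general partnership games. For exact updates with a shared temperature we also treat steps of order $t^{-\omega}$, $1/3<\omega<1$. Examples show that point convergence can fail for $\omega\le1/3$, and that the claim about local maxima in [6] fails on an open set of initial conditions.

The proof uses Kurdyka's idea [13] of following a point of nearly least slope on each level set, called the talweg in [14]. Daniilidis and Drusvyatskiy [15] extended Kurdyka's finite-length theorem to moving sets. Our objective changes with the temperature, and there is a further difficulty. The probability of a bad action decays no faster than the step sizes allow, however steep the objective is, so the usual angle condition is not uniform in the temperature. Measuring this defect leads to our condition on the step sizes.

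## 2 Probability Collectives

There are $n$ agents with finite action sets $S_i$ and a common reward $G$. For a product distribution $q=(q_1,\dots,q_n)$, write $G(q)$ for the expected reward and $g_i(q)(m)$ for the expected reward when agent $i$ plays $m$ and the others follow $q_{-i}$. Let $H$ denote entropy, $\mathrm{KL}$ relative entropy, and $\|\cdot\|$ the $\ell^1$ norm. We write $a_t\asymp a'_t$ when the ratio stays between two positive constants.

Fix constants $r_i>\ln|S_i|$, as holds in [6], and put $R_i(q_i)=r_i-H(q_i)>0$. Probability Collectives seek to maximize

$$G(q)-\sum_i R_i(q_i)/b_i,\tag{1}$$

where the $b_i>0$ are inverse temperatures. The maximizer in $q_i$ is the Boltzmann response $k_i(q,b_i)(m)\propto\exp(b_i\,g_i(q)(m))$. Writing $k_i^t=k_i(q^t,b_i^t)$, we consider the updates

$$q_i^{t+1}=(1-\alpha_i^{t+1})q_i^t+\alpha_i^{t+1}p_i^{t+1},\qquad \mathbb E_t\,p_i^{t+1}=k_i^t.\tag{2}$$

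The step sizes $\alpha_i^t\in(0,1]$ are deterministic, $p_i^{t+1}$ is a random probability vector, and $\mathbb E_t$ is expectation given the history up to time $t$. The updates are *exact* if $p_i^{t+1}=k_i^t$, as in [6]. Another choice is the point mass at an action sampled from $k_i^t$.

The adaptive rule of [6] is gradient ascent of (1) in $b_i$:

$$b_i^{t+1}=b_i^t+\gamma_iR_i(q_i^t)/(b_i^t)^2,\qquad \gamma_i>0,\quad b_i^0>0.\tag{3}$$

We also consider the prescribed schedules

$$b_i^t=\beta_it^\nu,\qquad\beta_i>0,\quad 0<\nu<1,\tag{4}$$

and gradient ascent of (1) in a single inverse temperature shared by all agents:

$$b^{t+1}=b^t+\gamma\sum_iR_i(q_i^t)/(b^t)^2,\qquad\gamma>0,\quad b^0>0.\tag{5}$$

Under (3) or (5), the increments of $(b_i^t)^3$ lie between two positive deterministic constants. Hence $b_i^t\asymp t^{1/3}$.

## 3 Convergence of Probability Collectives

The main result makes no assumption on ties in the reward or on the structure of the equilibrium set.

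**Theorem 1.** *Consider the updates (2) in any finite partnership game. Let the temperatures follow either (3), in which case put $\nu=1/3$, or (4). Suppose that for each $i$*

$$\nu<\liminf_{t\to\infty}t\alpha_i^t\le\limsup_{t\to\infty}t\alpha_i^t<\infty.$$

*Then from every initial condition, almost surely:*

1. *$q^t$ converges to a Nash equilibrium $q^\infty$;*
2. *$\sum_t\alpha_i^{t+1}\|k_i^t-q_i^t\|<\infty$ for each $i$, so exact updates trace a path of finite length;*
3. *$G(q^t)-G(q^\infty)=o(t^{-\nu})$.*

The theorem also applies to weighted potential games with potential $G$. If agent $i$'s payoff differences are $a_i>0$ times those of $G$, replace $b_i,\beta_i,\gamma_i$ by $a_ib_i,a_i\beta_i,a_i^3\gamma_i$.

We first establish an integrability criterion, then check that a rescaling of (1) satisfies its hypothesis, and finally apply it to the iterates.

A set or function is *definable* if it is first-order definable, with real parameters, in the real field with the exponential function. This structure is o-minimal [16]. We use the following standard consequences [17].

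- Infima, suprema, limits and derivatives of definable functions are definable. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
- A definable family of nonempty sets has a definable selection.
- Given finitely many definable subsets of the $(\tau,w)$ plane and definable functions on them, there are $\tau_0$ and definable $C^1$ functions $w_1<\dots<w_l$ on $(\tau_0,\infty)$ with the following property. For $\tau>\tau_0$, each given set is a union of some of their graphs and of the open *bands* into which the graphs cut the half-plane. Each given function is $C^1$ on every band in its domain.

We call a function of $\tau$ *integrable* if it is absolutely integrable on some half-line $[\tau_0,\infty)$. By monotonicity, a bounded definable function has an integrable derivative. A definable integrable function $\rho$ is $o(1/\tau)$, since $\tau\rho(\tau)$ has a limit in $[-\infty,\infty]$ and that limit must be zero. A *section* of $Z\subset\mathbb R\times\mathbb R^d$ is a map $\tau\mapsto(\tau,z(\tau))\in Z$ defined for large $\tau$.

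**Lemma 1.** *Let $Z$ be definable with nonempty fibres for large $\tau$, and let $F\ge0$ be definable on $Z$. If $F$ is integrable along every definable section, there is a positive definable integrable $\rho$ such that $F(\tau,z)\le\rho(\tau)$ on $Z$ for large $\tau$.*

*Proof.* Let $f(\tau)=\sup_z\min(1,F(\tau,z))$, and select a definable section along which $F\ge f/2$. Then $f$ is integrable, so it tends to zero. Once $f<1$ we have $F\le f$. Take $\rho=f+\tau^{-2}$. □

In the next lemma $W$ is an objective, $U$ plays the role of its partial derivative in time, and $D^2$ measures the gain from updating. The terms containing $D^2$ in (6) allow for the lack of an angle condition. A prime denotes differentiation along the curve under discussion.

**Lemma 2.** *Let $X\subset[1,\infty)\times\mathbb R^d$ be definable. Let $W,U:X\to\mathbb R$, $D:X\to[0,\infty)$ and $\xi:X\to\mathbb R^N$ be definable, with $\xi$ bounded and $W(\tau,\cdot)$ bounded for each $\tau$. Let $0\le\theta<\Theta$. Suppose that along every definable arc in $X$, except at finitely many parameter values,*

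$$|W'-U\tau'|\le\theta D^2|\tau'|+(D+\tau D^2)\|\xi'\|.\tag{6}$$

*Let $(\tau,x(\tau))$ be a measurable section of $X$, called the path, and let $V(\tau)$ be locally Lipschitz. Suppose that along the path, for some $\delta>0$ and large $\tau$,*

$$|V-W|\le e^{-\delta\tau},\qquad V'\ge U+\Theta D^2-e^{-\delta\tau},\tag{7}$$

*the second inequality holding almost everywhere. Then $D+D^2$ is integrable along the path.*

*Proof.* All statements below concern sufficiently large $\tau$.

*Step 1: removing the errors.* Put $f=e^{-\delta\tau/2}$ and add a coordinate $\zeta$ with $|\zeta|\le f$. Define

$$\hat W=W+\zeta,\quad \hat U=U-\delta\zeta/2,\quad \hat D=(D^2+f^2)^{1/2},\quad\hat\xi=(\xi,\zeta/f).$$

Since $\hat W'-\hat U\tau'=W'-U\tau'+f\,(\zeta/f)'$, these functions satisfy (6).

Choose $L>0$ with $\delta L-1\ge\delta(1+L)/2+\Theta$. Along the path put $\hat V=V-Lf^2$ and $\zeta=\hat V-W$. Then $|\zeta|\le(1+L)f^2\le f$ and $\hat V'\ge\hat U+\Theta\hat D^2$. Dropping the hats, we may assume that $D\ge f$ on $X$ and that along the path

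$$V=W,\qquad V'\ge U+\Theta D^2.\tag{8}$$

*Step 2: reduction to the plane.* Let $Y$ be the image of $X$ under $(\tau,x)\mapsto(\tau,W(\tau,x))$. On $Y$ define

$$\sigma(\tau,w)=\inf\{D(\tau,x):W(\tau,x)=w\}>0.$$

Select definably a point of each level set at which $D\le2\sigma$, and let $D^*,\xi^*$ be the values of $D,\xi$ there. Decompose $Y$ into graphs and bands so that, on each band, $D^*$ and $\xi^*$ are $C^1$ and each $\partial_w\xi_j^*$ has constant sign. The bands have finite boundaries because $W(\tau,\cdot)$ is bounded. It suffices to prove integrability over the times at which $(\tau,V(\tau))$ lies in one given graph or band.

Fix $\theta_1\in(\theta,\Theta)$ and put $\eta=\Theta-\theta_1$. Along any definable section of $X$, the function $\|\xi'\|$ is integrable and hence $o(1/\tau)$. So (6) gives, eventually,

$$W'-U\le\theta_1D^2+D\|\xi'\|.\tag{9}$$

Consider a graph $w=w(\tau)$. By (9), Lemma 1 applies to $(w'-U-\theta_1D^2)_+/D$ on the set $\{W=w(\tau)\}$, and bounds it by an integrable $\rho$. Almost everywhere on $\{V=w\}$ we have $V'=w'$, so (8) gives $D\le\rho/\eta$. This settles every graph in $Y$.

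*Step 3: a bounded coordinate on a band.* Apply (6) to the selected points with $\tau$ fixed and $w$ as parameter. This gives $1\le(D^*+\tau D^{*2})\|\partial_w\xi^*\|$, which holds throughout the band by continuity. With suitable signs, the bounded definable function $c=4\sum_j\pm\xi_j^*$ therefore satisfies

$$0<\kappa:=1/\partial_wc\le\sigma+\tau\sigma^2.$$

Put $h=-\kappa\,\partial_\tau c$. Along any curve $w(\tau)$ in the band we have $w'-h=\kappa c'$.

Regard $c,\kappa,h$ as functions on the part of $X$ lying over the band. Along a definable section of that part, (9) gives

$$\frac{(h-U-\theta_1D^2)_+}{D+\kappa}\le\|\xi'\|+|c'|,$$

and the right side is integrable. By Lemma 1 and (8), there is a positive definable integrable $\rho$ such that, while the path is in the band,

$$\kappa c'=V'-h\ge\eta D^2-\rho(D+\kappa).\tag{10}$$

Keeping $c,\kappa,h,\rho$ fixed, subdivide the band into graphs, which Step 2 covers, and smaller bands $w_-<w<w_+$ of three types:

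- (I) $\sigma>1/\tau$;
- (II) $\sigma\le1/\tau$ and $\kappa\ge\rho$;
- (III) $\sigma\le1/\tau$ and $\kappa<\rho$.

Fix one of these smaller bands, and let $c_\pm(\tau)$ be the limits of $c$ at its boundaries. Put $\Phi=c-c_-$ for types I and II, and $\Phi=(w-w_-)/\rho$ for type III. In each case $0<\partial_w\Phi\le\partial_wc$. So $\Phi$ increases across the band from $0$ to a bounded definable value $I(\tau)>0$. Being monotone in $w$ with continuous boundary values, $\Phi$ extends continuously to the closed band.

Let $\psi(\tau)$ equal $\Phi(\tau,V(\tau))$ when the path is in the band, $0$ when $V\le w_-$, and $I(\tau)$ when $V\ge w_+$. Then $\psi$ is bounded and continuous.

*Step 4: the path eventually avoids bands of type I.* In such a band $D\ge\sigma>1/\tau$. Hence $\kappa\le2\tau D^2$ and $\rho D\le\tau\rho D^2\le\eta D^2/2$. By (10), $c'\ge\eta/(4\tau)-\rho$. As $\rho$ and $c_\pm'$ are $o(1/\tau)$, both $\psi=c-c_-$ and $\psi-I=c-c_+$ have derivative at least $\eta/(8\tau)$ during any visit to the band.

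Since $\psi$ is bounded, every visit ends. Since $\psi$ is positive and increasing, the visit ends on the upper boundary. Since $\psi-I$ is negative and increasing, no visit can begin on the upper boundary. After one late visit the path therefore never returns.

*Step 5: bands of types II and III.* Here $\partial_w\Phi=1/\mu$, where $\mu=\max(\kappa,\rho)$. Put $\Psi=\partial_\tau\Phi+h/\mu$. Along any curve $w(\tau)$ in the band,

$$\Phi'=\Psi+(\kappa/\mu)c'.$$

Along definable sections of the band this gives $|\Psi|\le|\Phi'|+|c'|$, which is integrable. So Lemma 1 bounds $|\Psi|$ by an integrable $\rho_1$. Using (10) and $\rho D\le\eta D^2/2+\rho^2/(2\eta)$, we find that during visits

$$\psi'\ge\frac{\eta D^2}{2\mu}-\frac{\rho}{2\eta}-\rho-\rho_1.$$

In these bands $\kappa\le2\sigma\le\min(2D,2/\tau)$, so $\mu\le\min(1,2D+\rho)$. Thus $D^2/\mu\ge D^2$ and $2D^2/\mu\ge D-\rho$. It follows that during visits

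$$\psi'\ge\tfrac\eta6(D+D^2)-\rho_2\tag{11}$$

for some integrable $\rho_2\ge0$.

There may be infinitely many visits. For $0<\varepsilon<1/2$ let

$$\psi_\varepsilon=\min\{\max(\psi,\varepsilon I),(1-\varepsilon)I\}.$$

This function is locally Lipschitz, because near any time outside the visits it equals $\varepsilon I$ or $(1-\varepsilon)I$. Almost everywhere, its derivative satisfies (11) on $O_\varepsilon=\{\varepsilon I<\psi<(1-\varepsilon)I\}$ and is at least $-|I'|$ elsewhere. Integrating from a fixed large $\tau_0$ gives

$$\frac\eta6\int_{O_\varepsilon\cap[\tau_0,\infty)}(D+D^2)\,d\tau\le\sup I+\int_{\tau_0}^\infty(\rho_2+|I'|)\,d\tau.$$

Letting $\varepsilon\to0$ completes the proof. □

We now verify (6) for the objective (1). Let $\tau\ge1$, let $q$ be any product distribution, and let $y$ range over a compact box in $(0,\infty)^n$. With $k_i=k_i(q,e^\tau/y_i)$, put

$$W_0=e^\tau G(q)-\sum_iy_iR_i(q_i),\qquad K=\sum_iy_i\,\mathrm{KL}(q_i\|k_i).$$

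**Lemma 3.** *For every $\theta>1$ there is a bounded definable map $\xi(\tau,q)$ such that along every definable arc, except at finitely many parameter values,*

$$\Big|W_0'-e^\tau G\,\tau'+\sum_iR_i\,y_i'\Big|\le\theta K|\tau'|+(\sqrt K+\tau K)\|\xi'\|.$$

*Proof.* Split the arc into finitely many pieces on which each coordinate $z=q_i(m)$ stays in one of the cases $z=0$, $0<z<e^{-\theta\tau}$ or $z\ge e^{-\theta\tau}$. The vectors $e^\tau g_i$ and $y_i\ln k_i$ differ by a multiple of $(1,\dots,1)$, and the entries of $q_i'$ sum to zero. So the expression inside the absolute value equals $\sum_{i,m}y_i\ell z'$, where $\ell=\ln(k_i(m)/z)$ and zero coordinates are omitted.

Put $\phi=e^\ell-1-\ell\ge0$ and $d=z\phi$. Then $\sum_{i,m}y_id\le K$. With $\ell_-=\max(-\ell,0)$ we have

$$\ell^2\le(2+\ell_-)\phi,\qquad\text{and hence}\qquad|\ell|\le\phi+\sqrt{2\phi}.\tag{12}$$

For $\ell\ge0$ the first inequality follows from the exponential series. For $\ell=-a<0$ it is the elementary inequality $(2+a)e^{-a}\ge2-a$.

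Let $\chi=(1-1/\theta)/2\in(0,1/2)$ and $\lambda=\min(\theta,-\tau^{-1}\ln z)$, with $\lambda=\theta$ at $z=0$. Below, $C$ denotes constants independent of the arc.

If $z\ge e^{-\theta\tau}$, then $\ln z=-\tau\lambda$, and the second inequality in (12) gives

$$|\ell z'|\le d\,|(\ln z)'|+\sqrt{2d}\,z^{-1/2}|z'|\le\theta d|\tau'|+\tau d|\lambda'|+C\sqrt d\,|(z^\chi)'|.$$

If $0<z<e^{-\theta\tau}$, then $2+\ell_-\le2-\ln k_i(m)\le Ce^\tau\le Cz^{-1/\theta}$, and the first inequality gives

$$|\ell z'|\le C\sqrt d\,z^{-1/2-1/(2\theta)}|z'|\le C\sqrt d\,|(z^\chi)'|.$$

Multiply by $y_i$ and sum. The result follows with $\xi$ a large constant times the vector of all the pairs $(z^\chi,\lambda)$. □

*Proof of Theorem 1.* Put $\tau_t=\nu\ln t$ and $y_i^t=t^\nu/b_i^t$. The vector $y^t$ stays in a deterministic compact box in $(0,\infty)^n$. Under (3), define

$$W=W_0-\sum_i\frac1{6\gamma_iy_i^2},\qquad u_i=\partial_{y_i}W=\frac1{3\gamma_iy_i^3}-R_i(q_i).$$

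Since $b_i^{t+1}/b_i^t=1+\gamma_iR_i(q_i^t)(y_i^t)^3/t$, we have

$$y_i^{t+1}-y_i^t=\gamma_i(y_i^t)^4u_i^t/t+O(t^{-2}).\tag{13}$$

Thus the rescaled temperatures also ascend $W$, up to a small error. Under (4) the vector $y^t$ is constant. In that case we take the box to be a single point, put $W=W_0$, and omit all terms involving $u_i$.

Choose $1<\theta<\Theta$ with $\Theta\nu<\min_i\liminf t\alpha_i^t$. Under (3), choose $\varepsilon_0>0$ with $\Theta\nu\varepsilon_0\le\gamma_iy_i^4$ on the box for all $i$. Set

$$x=(q,y),\qquad U=e^\tau G(q),\qquad D^2=K+\varepsilon_0\sum_iu_i^2.$$

By Lemma 3, (6) holds, after appending $y/\sqrt{\varepsilon_0}$ to $\xi$ in the case (3). It remains to obtain (7). A subscript $t$ on $W$, $U$ or $D$ denotes evaluation at $(\tau_t,q^t,y^t)$.

We first bound the change in entropy. Drop the indices and write $q^+=(1-\alpha)q+\alpha p$, with $t$ large enough that $\alpha<1$. Gibbs' inequality and the coordinatewise bound $q^+\le q+\alpha$ give

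$$H(q^+)=-(1-\alpha)\langle q,\ln q^+\rangle-\alpha\langle p,\ln q^+\rangle\ge(1-\alpha)H(q)-\alpha\langle p,\ln(q+\alpha)\rangle.$$

The entries of $q+\alpha$ sum to $1+\alpha|S_i|$. Taking expectations and using Gibbs' inequality again, we get

$$\mathbb E_tH(q^+)\ge(1-\alpha)H(q)+\alpha H(k)-|S_i|\alpha^2.\tag{14}$$

We also have $|H(q^+)-H(q)|=O(t^{-1}\ln t)$, since $\|q^+-q\|=O(1/t)$.

Now change $q$ first, and then $\tau$ and $y$. Expanding the polynomial $G$ and using (13) gives

$$W_{t+1}-W_t=Z_{t+1}+(\tau_{t+1}-\tau_t)U_t+\frac1t\sum_i\gamma_i(y_i^t)^4(u_i^t)^2+O(t^{\nu-2}),$$

where

$$Z_{t+1}=\sum_iy_i^t\Big[\alpha_i^{t+1}\langle\ln k_i^t,\,p_i^{t+1}-q_i^t\rangle+H(q_i^{t+1})-H(q_i^t)\Big].$$

By (14) and the identity

$$\langle\ln k,k-q\rangle=\mathrm{KL}(q\|k)+H(q)-H(k),\tag{15}$$

we have $\mathbb E_tZ_{t+1}\ge\sum_i\alpha_i^{t+1}y_i^t\,\mathrm{KL}(q_i^t\|k_i^t)-O(t^{-2})$.

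Jensen's inequality gives

$$\mathbb E_t\langle\ln k_i^t,p_i^{t+1}\rangle^2\le\sum_mk_i^t(m)\ln^2k_i^t(m)=O(1).\tag{16}$$

So $N_{t+1}=Z_{t+1}-\mathbb E_tZ_{t+1}$ has variance $O(t^{-2}\ln^2t)$, and the martingale $\sum_tt^{1/4}N_{t+1}$ converges almost surely. By summation by parts, $T_t=\sum_{j\ge t}N_{j+1}$ is $o(t^{-1/4})$.

Put $V(\tau_t)=W_t+T_t$. Since $\tau_{t+1}-\tau_t\le\nu/t$, our choices of $\Theta$ and $\varepsilon_0$ give

$$V(\tau_{t+1})-V(\tau_t)\ge(\tau_{t+1}-\tau_t)(U_t+\Theta D_t^2)-O(t^{\nu-2}).$$

Interpolate $V$ linearly, and let $x(\tau)=(q^t,y^t)$ on $[\tau_t,\tau_{t+1})$. On this interval $e^\tau$ varies by $O(t^{\nu-1})$, and therefore so do $\ln k_i$, $W$, $U$ and $D^2$. Also $W_{t+1}-W_t=O(t^{\nu-1})$. Hence (7) holds almost surely for any $\delta>0$ with $\delta\nu<\min(1/4,1-\nu)$. Lemma 2 now yields

$$\sum_t(D_t+D_t^2)/t<\infty\quad\text{almost surely}.\tag{17}$$

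Pinsker's inequality gives $\|k_i^t-q_i^t\|=O(D_t)$, so (17) proves part 2. The remaining part of the increment of $q_i^t$ is $\alpha_i^{t+1}(p_i^{t+1}-k_i^t)$, whose partial sums form an $L^2$-bounded martingale. Thus $q^t$ converges almost surely to some $q^\infty$.

By (17), $k^t\to q^\infty$ along a subsequence. If $m$ is not a best response to $q^\infty_{-i}$, then $k_i^t(m)\to0$ because $b_i^t\to\infty$. Hence $q_i^\infty(m)=0$, which proves part 1.

For part 3, (15) gives

$$G(q^{t+1})-G(q^t)=\sum_i\frac{\alpha_i^{t+1}}{b_i^t}\Big[\mathrm{KL}(q_i^t\|k_i^t)+H(q_i^t)-H(k_i^t)+\langle\ln k_i^t,p_i^{t+1}-k_i^t\rangle\Big]+O(t^{-2}).$$

The prefactors are $O(t^{-1-\nu})$. By (16), the martingale terms still have an almost surely convergent sum after multiplication by $t^\nu$, so their tail sums are $o(t^{-\nu})$. By uniform continuity of $H$, for each $\varepsilon>0$ there is $C_\varepsilon$ with $|H(q_i^t)-H(k_i^t)|\le\varepsilon+C_\varepsilon D_t$. Summing from $t$ to infinity and using (17) gives

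$$|G(q^\infty)-G(q^t)|\le C\varepsilon t^{-\nu}+o(t^{-\nu}),$$

with $C$ independent of $\varepsilon$. This proves part 3. □

With a shared temperature the steps can be much larger.

**Theorem 2.** *Consider exact updates in any finite partnership game, with the shared temperature (5) and common step sizes $\alpha^t\asymp t^{-\omega}$, where $1/3<\omega<1$. From every initial condition, $\sum_t\|q^{t+1}-q^t\|<\infty$ and $q^t$ converges to a Nash equilibrium.*

*Proof.* Take $y_i=1$ and $\tau_t=\ln b^t$, so that $\tau_{t+1}-\tau_t\asymp1/t$. Put

$$M=e^{3(1-\omega)\tau},\qquad W=MW_0,\qquad U=\partial_\tau W,\qquad D=M\sqrt K.$$

Lemma 3 with $\theta=2$ gives

$$|W'-U\tau'|\le(2/M)D^2|\tau'|+(D+\tau D^2)\|\xi'\|.$$

So (6) holds with any prescribed $\theta>0$ once we restrict to large $\tau$.

Interpolate $q$ linearly between the times $\tau_t$. Let $k(\tau)$ be the response to $q(\tau)$ at inverse temperature $e^\tau$, and put $V(\tau)=W(\tau,q(\tau))$. All probabilities are positive after the first update, so $V$ is locally Lipschitz. On $(\tau_t,\tau_{t+1})$ we have $q'=a_t(k^t-q^t)$ with $a_t\asymp t^{1-\omega}\asymp M$, and

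$$V'-U=Ma_t\,\langle\ln k(\tau)-\ln q(\tau),\,k^t-q^t\rangle.\tag{18}$$

Let $v=\|k^t-q^t\|$ and $J=\sum_i\mathrm{KL}(q_i(\tau)\|k_i^t)$. For large $t$, the vector $k^t-q(\tau)$ equals $k^t-q^t$ times a factor in $[1/2,1]$. Pinsker's inequality and the nonnegativity of relative entropy therefore give

$$v^2=O(J),\qquad\langle\ln k^t-\ln q(\tau),\,k^t-q^t\rangle\ge J.$$

Since $b^{t+1}-b^t=O(t^{-2/3})$,

$$z:=\|\ln k(\tau)-\ln k^t\|_\infty=O(t^{1/3-\omega}v+t^{-2/3}).$$

As $\omega>1/3$, for each fixed $\varepsilon>0$ we have $zv+z^2\le\varepsilon J+O(t^{-4/3})$. Moreover,

$$K-J=\langle q(\tau)-k^t,\,\ln k^t-\ln k(\tau)\rangle+\sum_i\mathrm{KL}(k_i^t\|k_i(\tau))=O(zv+z^2).$$

Thus $|K-J|\le J/2+O(t^{-4/3})$. The inner product in (18) is then at least $J-zv\ge K/4-O(t^{-4/3})$. Hence, for some $\Theta>0$,

$$V'\ge U+\Theta D^2-O(t^{2/3-2\omega}).$$

The error is exponentially small in $\tau$, so Lemma 2 shows that $D$ is integrable. So is $\|q'\|=O(Mv)=O(D+t^{1/3-\omega})$. Thus $\sum_t\alpha^{t+1}\|k^t-q^t\|<\infty$ and $q^t$ converges. Since $\sum_t\alpha^t=\infty$, we have $k^t-q^t\to0$ along a subsequence, and the limit is a Nash equilibrium as in Theorem 1. □

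## 4 Limits of the convergence results

The following examples use exact updates and common step sizes. The first shows that point convergence needs a restriction on the steps, and that the exponent $1/3$ in Theorem 2 is sharp.

**Theorem 3.**

1. *For each $\omega\in(0,1/3]$, under either (3) or (5), there are a four-agent partnership game, an initial condition and step sizes $\alpha^t\asymp t^{-\omega}$ for which $q^t$ does not converge.*
2. *Under (3) with $\alpha^t=1/(3t)$, the rate $o(t^{-1/3})$ in Theorem 1 can fail.*
3. *Under (3) with $\alpha^t=1/(t+1)$, there are a three-agent partnership game and a nonempty open set of initial distributions from which $q^t$ converges to a point that is not a local maximum of $G$.*

*Proof.* In parts 1 and 3 the actions carry numerical values, and $x_i$ is the mean value under $q_i$.

*Part 1.* Agents 1 and 2 have two actions, with values $-1,1$. Agents 3 and 4 have three actions, with values $-1,1,1$. Let

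$$G(q)=-(x_1-x_3)(x_2-x_4).$$

Give agents 1 and 2 identical parameters and initial conditions, and likewise agents 3 and 4. Then $x_1=x_2$ and $x_3=x_4$ at all times. Put $u=x_1-x_3$ and $w=x_1+x_3$. The responses of agents 1 and 3 have means

$$-\tanh(b_1u)\qquad\text{and}\qquad\frac{2e^{b_3u}-e^{-b_3u}}{2e^{b_3u}+e^{-b_3u}}.$$

Each update moves $(u,w)$ a fraction $\alpha^{t+1}$ of the way to $(\hat u,\hat w)$, the difference and the sum of these means. When $u=0$ this target is $(-1/3,1/3)$. There is an $L>0$ such that, whenever $\min_ib_i|u|\ge L$, the target is within $1/100$ of $(-2\operatorname{sign}u,0)$ in each coordinate.

We have $(b_i^t)^3\ge(b_i^0)^3+at$ for some $a>0$ independent of $b^0$. Put $\delta_t=La^{-1/3}(t+t_0)^{-\omega}$, with $t_0\ge1$ so large that $\delta_0\le1/10$, and take $(b_i^0)^3=at_0$. Since $\omega\le1/3$, we have $b_i^t\delta_t\ge L$ for all $t$.

Start with $u^0=-\delta_0$. We can arrange that $u^t=-\delta_t$ at every even time, and that at each odd time $u^t$ is whichever of $0$ and $\delta_t$ we choose. Indeed, the required step

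$$\alpha^{t+1}=\frac{u^{t+1}-u^t}{\hat u^t-u^t}$$

lies in $(0,1)$ and is of order $\delta_t$ in every case. In particular $\sum_t\alpha^t=\infty$.

As long as we choose $\delta_t$, we have $|\hat w|\le1/100$, so eventually $w^t<1/10$. As long as we choose $0$, the quantity $\hat w+\hat u/7$ is within $1/50$ of $2/7$ at both even and odd times. Since $u^t\to0$, eventually $w^t>1/5$. Alternating between these two regimes defines a deterministic sequence of steps for which $w^t$ does not converge.

*Part 2.* Take one agent with two actions, of rewards $1$ and $0$, started from the uniform distribution. The only equilibrium has reward $1$. At time $t$ the probability of the second action is at least $\frac12\prod_{j\le t}(1-\frac1{3j})\asymp t^{-1/3}$.

*Part 3.* Take three agents with action values $\pm1$ and $G(q)=x_1x_2x_3$. The uniform distribution $x=0$ is not a local maximum. Fix $b^0$ and choose $C$ with $b_i^t\le Ct^{1/3}$ for all $t\ge1$ and all $q^0$. Let $z_t=t^{1/3}\max_i|x_i^t|$.

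Agent 1's response has mean $\tanh(b_1x_2x_3)$, and similarly for the others. So if $t\ge4$ and $Cz_t\le1/2$, then

$$z_{t+1}\le\Big(1+\frac1{3t}\Big)\Big(1-\frac1{2(t+2)}\Big)z_t\le z_t.$$

The quantity $z_4$ is continuous in $q^0$ and vanishes when $q^0$ is uniform. For every $q^0$ near the uniform distribution, $z_t$ therefore stays bounded, and $x^t\to0$. □

We have not settled point convergence under the individual temperatures (3) for steps of order $t^{-\omega}$ with $1/3<\omega<1$, or for steps of order $1/t$ with $\liminf t\alpha^t\le1/3$. In the latter case, part 2 shows only that the rate can fail.
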